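# A tuning-free distributed observer for bounded-error target tracking with bearing measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper considers agents that estimate the state of a target from bearing measurements while broadcasting only their position estimates. The target is a chain of $M\ge2$ integrators with an unknown bounded input, the network is directed and time-varying, and the data carry bounded noise and bounded, time-stamped delays. For each order $M$ we construct one time-invariant nonlinear observer whose parameters do not depend on the network, on the geometry or on any of these bounds. Its errors are globally ultimately bounded under a cut excitation condition: on average over long enough windows, every subset of agents must either hear from the others or sense every direction itself. For networks with a dwell time and piecewise Lipschitz lines of sight, this condition is necessary for any distributed estimator based on these noisy lines, whatever it communicates. On such networks, a single observer therefore tracks whenever tracking is possible. No scalar linear time-invariant filter of the usual correction term has this property. A second version applies when the input bound is known and one gain exceeds a threshold set by the number of agents and the excitation level. Its worst-case accuracy has the optimal order in the noise level, the excitation window and the delay simultaneously, and it is exact in finite time when all three vanish.

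## 1 Introduction

A bearing places a target on a line but does not give its range. The missing information must come from another agent, through the network, or from another time, through the rotation of the line of sight. These sources are called spatial excitation and Persistence of Excitation (PE). Distributed Kalman filters and least-squares methods exploit them by exchanging information matrices or measurements (Battistelli et al. 2015, George 2020). Jacinto et al. (2026) showed that much smaller messages can suffice. In their linear fixed-gain observer, each agent broadcasts only a position estimate, whatever the order of the integrator chain that models the target. They prove exponential stability for a fixed undirected graph with spatial excitation at every instant, using gains computed from the connectivity and the excitation level. They leave the PE case open.

Dependence of the gains on global information is a recurrent difficulty for integrator chains. Tegling et al. (2023) show that standard linear consensus of order three or more, with fixed gains, becomes unstable as the algebraic connectivity tends to zero. Chitour & Sigalotti (2010) stabilize a chain under scalar PE, with gains that depend on the excitation parameters. Knowledge of the graph can be avoided by composing first-order protocols (Hansson & Tegling 2025) or by adapting the gains (Stoorvogel et al. 2026), but these designs do not address time-varying, rank-deficient measurements. Koo et al. (2026) treat jointly connected directed graphs, with constant output matrices and exchange of full state estimates. For unknown target inputs, the closest results are the distributed differentiators of Aldana-López et al. (2025) and Aldana-López (2026). These exchange only position estimates and are exact in finite time, but they require a fixed undirected graph, direct position information and graph-dependent gains.

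The main contribution of this work is to show that, for tracking with bounded error, neither larger messages nor global information are needed. For every order $M\ge2$, we prove the following.

1. One time-invariant observer has globally ultimately bounded errors on every network that satisfies a cut excitation condition, for all bounded target inputs, noises and time-stamped delays (Corollary 1). The condition covers spatial excitation, PE, measurement loss and directed switching links.
2. On networks with a dwell time and piecewise Lipschitz lines of sight, no distributed estimator can track a manoeuvring target from the noisy lines without this condition (Theorem 2).
3. Suppose that the $M$-th derivative of the position has a known bound $L$ and that one gain is large enough. A second version then estimates the $m$-th derivative with error of order $L^{m/M}(\epsilon+L(T+\tau)^M)^{1-m/M}$, where $\epsilon$ is the noise level, $T$ the excitation window and $\tau$ the delay (Corollary 2). The gains do not depend on $\epsilon$, $T$ or $\tau$, and a centralized estimator cannot improve this order in the worst case (Proposition 2).
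4. For every choice of positive gains, the linear observer of Jacinto et al. (2026) is exponentially unstable under some persistently exciting bearing (Proposition 1).

Each agent runs a first-order consensus and projection law, differentiates its own estimate, and feeds the resulting velocity back into that law. Several ingredients are known. The local block is a homogeneous differentiator (Levant 2003, Andrieu et al. 2008), linear consensus and projection flows are studied by Shi et al. (2017), and the loop is closed by a small-gain argument in the spirit of Jiang et al. (1994). That systems of negative homogeneity degree tolerate time variation and delay far from the origin was observed by Peuteman et al. (2000) and Efimov et al. (2016). What we add is a Lyapunov norm common to all cut-excited networks of a given size and excitation level, and a choice of exponents that orders the time scales of the loop without tuning.

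Section 2 collects background material and Section 3 states the problem. Section 4 presents the observer and its error bound, which Section 5 applies to target tracking. Section 6 compares the design with other estimators, and Section 7 concludes.

## 2 Notation and theoretical background

The ambient dimension $d\ge2$ is fixed, and $\|\cdot\|$ is the Euclidean norm. For $e=(e_1,\dots,e_N)$ with $e_i\in\mathbb R^d$, let $\|e\|_\infty:=\max_i\|e_i\|$. For a scalar $x$, let $\operatorname{sig}^\beta(x):=|x|^\beta\operatorname{sign}(x)$, with $\operatorname{sig}^0(0):=[-1,1]$. This map acts on vectors componentwise. Equations containing $\operatorname{sig}^0$ are read as differential inclusions.

For $0<\beta\le1$, let $\phi_\beta(v):=\|v\|^{\beta-1}v$, with $\phi_\beta(0):=0$. Then

$$\|\phi_\beta(v)-\phi_\beta(w)\|\le2\|v-w\|^\beta.\tag{1}$$

Indeed, for $\|v\|\ge\|w\|$ and $v\neq0$, the left side is at most $2\|v\|^\beta$ and at most $2\|v\|^{\beta-1}\|v-w\|$. The first bound gives (1) if $\|v\|\le\|v-w\|$, and the second gives it otherwise.

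### 2.1 Homogeneous differentiators

Let $M\ge2$ and $r\in\{M,M+1\}$. The error of a scalar homogeneous differentiator, with input error $e$ and unknown $M$-th derivative $u$, obeys

$$\dot\zeta_m=\zeta_{m+1}-k_{m+1}\operatorname{sig}^{(r-m-1)/r}(\zeta_0-e),\qquad m=0,\dots,M-1,\tag{2}$$

where $\zeta_M:=-u$. A function of $\zeta=(\zeta_0,\dots,\zeta_{M-1})$ is homogeneous of degree $q$ if the dilation $\zeta_m\mapsto s^{r-m}\zeta_m$, $s>0$, multiplies it by $s^q$.

**Lemma 1** (Andrieu et al. 2008, Cruz-Zavala & Moreno 2019, Moreno 2022). *There are gains $k_1,\dots,k_M>0$ and a positive definite $C^1$ function $V$, homogeneous of positive degree, with the following property. Let $e=0$, and let $|u|\le1$ if $r=M$ and $u=0$ if $r=M+1$. Then $\dot V<0$ at every $\zeta\ne0$, for every velocity allowed by (2).*

Such gains are called *admissible*. The case $r=M$ is the exact differentiator of Levant (2003). The case $r=M+1$ is the continuous differentiator of degree $-1/2$ in the normalization of Moreno (2022). We use the following standard consequence.

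**Lemma 2.** *For admissible gains, there are a continuous function $W\ge0$, of class $C^1$ away from the origin, and constants $B\ge1$ and $\theta,\sigma\in(0,1]$ such that:*

*(i) $\sqrt d\,|\zeta_m|\le BW^{r-m}$ for $m=0,\dots,M-1$, and $W\le B\max_m|\zeta_m|^{1/(r-m)}$;*

*(ii) $\dot W\le-2\sigma$ along (2) whenever $W>0$ and $|e|\le2\theta W^r$, provided that $|u|\le1$ if $r=M$ and $|u|\le2\theta W$ if $r=M+1$.*

**PROOF.** See Appendix A.

### 2.2 Time-varying directed networks

The agents form the set $\mathcal V=\{1,\dots,N\}$, with $N\ge1$. The links have measurable weights $a_{ij}(t)\in[0,1]$, with $a_{ii}=0$, and agent $i$ hears agent $j$ when $a_{ij}(t)>0$. A link *enters* a set $S\subseteq\mathcal V$ if $a_{ij}>0$ for some $i\in S$ and $j\notin S$.

## 3 System model and problem formulation

Let $p(t)\in\mathbb R^d$ be the position of the target and $p^{(m)}$ its $m$-th derivative.

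**Assumption 1.** The derivative $p^{(M-1)}$ is Lipschitz, with $\|p^{(M)}\|\le L$ almost everywhere.

Agent $i$ keeps a position estimate $\hat p_i$, which is all that it broadcasts. At time $t$ it holds a measurement $y_i$ and, for each $j$ with $a_{ij}(t)>0$, a message $w_{ij}$:

$$y_i(t)=\Pi_i(t)\big[p(t-\tau_{ii}(t))+\nu_{ii}(t)\big],\qquad w_{ij}(t)=\hat p_j(t-\tau_{ij}(t))+\nu_{ij}(t).\tag{3}$$

**Assumption 2.** Each $\Pi_i(t)$ is an orthogonal projection matrix. The signals $\Pi_i$, $\nu_{ij}$ and $\tau_{ij}$ are measurable, with $\|\nu_{ij}\|\le\epsilon$ and $0\le\tau_{ij}\le\tau$. Agent $i$ knows $\Pi_i(t)$ and the ages $\tau_{ij}(t)$ of its data.

An agent at $q_i$ that measures the unit bearing $b_i$ uses $\Pi_i=I-b_ib_i^\top$ and $y_i=\Pi_iq_i$, as in Jacinto et al. (2026). Then $\epsilon$ bounds the distance from the target to the measured line. A lost measurement corresponds to $\Pi_i=0$, and holding the most recent sample is a special case of delay.

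For $S\subseteq\mathcal V$, define

$$\Gamma_S(t):=\sum_{i\in S}\Pi_i(t)+\sum_{i\in S,\ j\notin S}a_{ij}(t)\,I .$$

**Assumption 3 (cut excitation).** There are $T\ge0$ and $\mu\in(0,1]$ such that

$$\frac1{|J|}\int_J\Gamma_S(t)\,dt\succeq\mu I\tag{4}$$

for every nonempty $S\subseteq\mathcal V$ and every bounded interval $J\subset[0,\infty)$ of positive length $|J|\ge T$.

**Remark 1.** For $S=\mathcal V$, condition (4) is collective PE of the bearings. For proper subsets, it holds if the graph is strongly connected on average over each window, although this is not required. A fixed connected graph with spatial excitation, which is the setting of Jacinto et al. (2026), satisfies (4) with $T=0$.

The problem is for every agent to estimate $p,\dots,p^{(M-1)}$ from (3), using as little knowledge of $N$, $\mu$, $T$, $L$, $\epsilon$ and $\tau$ as possible.

## 4 Distributed nonlinear observer design

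This section introduces a family of observers and proves one error bound for the whole family.

### 4.1 Observer structure

Agent $i$ compares each piece of data with its own estimate of the same age:

$$\delta_{ii}(t):=y_i(t)-\Pi_i(t)\hat p_i(t-\tau_{ii}(t)),\qquad\delta_{ij}(t):=w_{ij}(t)-\hat p_i(t-\tau_{ij}(t)).$$

It then runs

$$\begin{aligned}\dot{\hat p}_i&=\hat x_i^{(1)}+\psi(\delta_{ii})+\sum_{j\ne i}a_{ij}\,\psi(\delta_{ij}),\\ \dot{\hat x}_i^{(m)}&=\hat x_i^{(m+1)}+k_{m+1}\operatorname{sig}^{(r-m-1)/r}\big(\hat p_i-\hat x_i^{(0)}\big),\qquad m=0,\dots,M-1.\end{aligned}\tag{5}$$

Here $\hat x_i^{(m)}$ is the estimate of $p^{(m)}$, $\hat x_i^{(M)}:=0$, the gains $k_m$ are admissible, and

$$\psi:=\lambda\phi_{\beta_1}+\kappa\phi_{\beta_2},\qquad\beta_1:=1-\frac1r,\qquad\beta_2:=1-\frac1{2r},\qquad\lambda,\kappa\ge0.\tag{6}$$

The initial data include a continuous history of $\hat p_i$ on $[-\tau,0]$. The right side of (5) is measurable in time, upper semicontinuous in the state with compact convex values, and of at most linear growth. Solutions thus exist for all $t\ge0$, and the error bounds below hold for every solution.

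The exponents are motivated as follows. When the position errors have size $R^r$, the differentiator acts on the time scale $R$. The first line of (5) acts on the time scale $R/g(R)$, where

$$g(R):=\lambda+\kappa\sqrt R .$$

That line must be slow enough to average over excitation windows and delays, yet faster than the differentiator. This requires $T+\tau\ll R/g(R)\ll R$. If $\kappa>0$, both inequalities hold for large $R$, on any network.

### 4.2 Stability criteria

Without noise and delay, the correction in (5) is built from the fields

$$F_{\beta,i}(t,e):=\phi_\beta(\Pi_i(t)e_i)+\sum_{j\neq i}a_{ij}(t)\,\phi_\beta(e_i-e_j),\qquad i\in\mathcal V.$$

The next lemma gives one norm that decreases along all their window averages.

**Lemma 3.** *There are a norm $U$ on $\mathbb R^{dN}$ and constants $K\ge1$ and $c\in(0,1]$, determined by $N$ and $\mu$, such that $\|\cdot\|_\infty\le U\le K\|\cdot\|_\infty$ and the following holds. For each $e\ne0$ there is a linear functional $\xi$, with $\xi(e)=U(e)$ and $\xi(v)\le U(v)$ for all $v$, such that*

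$$\frac1{|J|}\int_J\xi\big(F_\beta(t,e)\big)\,dt\ge c\,U(e)^\beta\tag{7}$$

*for every $\beta\in[1/2,1]$, every network satisfying Assumption 3 and every interval $J$ as in that assumption.*

**PROOF.** See Appendix B.

With the constants of Lemmas 2 and 3, set

$$\lambda_*:=\frac{4(KB+r)}{c\theta},\qquad D:=2B+5N,\qquad\eta:=\frac1{5D}\Big(\frac{c\theta}{4KNr}\Big)^2,\qquad C:=\frac4{\eta^2}.\tag{8}$$

None of these depends on $\lambda$, $\kappa$, $L$, $\epsilon$, $T$ or $\tau$. Let $E$ be the largest of the numbers $\|\hat p_i(s)-p(s)\|^{1/r}$, for $s\in[-\tau,0]$, and $\|\hat x_i^{(m)}(0)-p^{(m)}(0)\|^{1/(r-m)}$.

**Theorem 1.** *Consider the observer (5)–(6) under Assumptions 1–3, with $L\le1$ if $r=M$. Suppose that $\kappa>0$ or $\lambda\ge\lambda_*$. Define*

$$\rho:=\epsilon^{1/r}+(r-M)L+\lambda(T+\tau)+\kappa^2(T+\tau)^2+\rho_0,$$

*where $\rho_0:=0$ if $\lambda\ge\lambda_*$ and $\rho_0:=(\lambda_*/\kappa)^2$ otherwise. Then, for all $t\ge0$, $i\in\mathcal V$ and $m=0,\dots,M-1$,*

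$$\|\hat x_i^{(m)}(t)-p^{(m)}(t)\|\le B\max\{CE-\sigma t,\ C\rho\}^{r-m}.\tag{9}$$

*The bound for $m=0$ also holds for $\|\hat p_i(t)-p(t)\|$.*

**PROOF.** Let $e_i:=\hat p_i-p$ and $\tilde x_i^{(m)}:=\hat x_i^{(m)}-p^{(m)}$. Since $\psi$ is odd,

$$\dot e_i=\tilde x_i^{(1)}-\psi\big(\Pi_i[e_i(t-\tau_{ii})-\nu_{ii}]\big)-\sum_{j\ne i}a_{ij}\,\psi\big(e_i(t-\tau_{ij})-e_j(t-\tau_{ij})-\nu_{ij}\big).\tag{10}$$

Each coordinate of $(\tilde x_i^{(0)},\dots,\tilde x_i^{(M-1)})$ solves (2), driven by the same coordinate of $e_i$ and of $p^{(M)}$. Let $Y(t)$ be the largest value of $W$ over all agents and coordinates. Lemma 2(i) gives $\|\tilde x_i^{(m)}\|\le BY^{r-m}$.

The choice of $\eta$ ensures that

$$(1+3\eta)^r\le2,\qquad2KD\eta<\frac\theta2,\qquad5D\eta\le1,\qquad2KN\sqrt{5D\eta}\le\frac{c\theta}2.\tag{11}$$

It also gives $C\ge\max\{4K/\theta,\,2B,\,2/\eta\}$. Fix any $R_\infty>C\rho$. By the definition of $\rho$, every $R\ge R_\infty$ satisfies

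$$g(R)\ge\lambda_*\ge1,\qquad\epsilon\le\eta R^r,\qquad(T+\tau)\,g(R)\le\eta R,\qquad(r-M)L\le\theta R.\tag{12}$$

For the third inequality, note that each of $\lambda(T+\tau)$ and $\kappa\sqrt R\,(T+\tau)$ is at most $\eta R/2$.

Define the $\sigma$-Lipschitz function $\bar R(t):=\max\{CE-\sigma\max(t,0),\,R_\infty\}$. We claim that

$$U(e(t))<\theta\bar R(t)^r\quad\text{and}\quad Y(t)<\bar R(t)\qquad\text{for all }t\ge0.\tag{13}$$

The theorem follows from (13) by letting $R_\infty$ decrease to $C\rho$.

On $[-\tau,0]$ we have $U(e)\le KE^r\le\theta\bar R(0)^r/4$, and also $Y(0)\le BE<\bar R(0)$. If (13) fails, there is therefore a first time $t_*>0$ at which one of its inequalities becomes an equality. Write $R:=\bar R(t_*)$.

*Case 1: $Y(t_*)=R$.* Choose an agent and a coordinate for which $W=R$ at time $t_*$. By continuity and (12), the hypotheses of Lemma 2(ii) hold on a short interval ending at $t_*$. For small $s>0$, this gives

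$$Y(t_*-s)\ge R+2\sigma s>\bar R(t_*-s),$$

which contradicts the choice of $t_*$.

*Case 2: $U(e^*)=\theta R^r$, where $e^*:=e(t_*)$.* Write $g:=g(R)$ and $h:=\eta R/g$. By (12), $T+\tau\le h\le\eta R$. At times in $[t_*-3h,t_*]$ we thus have $\bar R\le(1+3\eta)R$. By (11), wherever they are defined on this interval, the errors satisfy

$$\|e_i\|\le2R^r,\qquad\|\tilde x_i^{(1)}\|\le2BR^{r-1}.$$

On $[t_*-2h,t_*]\cap[0,\infty)$, every argument of $\psi$ in (10) then has norm at most $5R^r$, so every value of $\psi$ has norm at most $5gR^{r-1}$. Hence $\|\dot e_i\|\le DgR^{r-1}$ there, and

$$\|e(t)-e^*\|_\infty\le2D\eta R^r\qquad\text{for }t\in[t_*-2h,t_*]\cap[0,\infty).\tag{14}$$

If $t_*\le2h$, then (11) and (14) give

$$U(e^*)\le\tfrac14\theta\bar R(0)^r+2KD\eta R^r<\theta R^r,$$

which is false. So $t_*>2h$.

Let $J:=[t_*-h,t_*]$. For $t\in J$, all delayed times in (10) are covered by (14). Each argument of $\psi$ therefore differs from $\Pi_i(t)e_i^*$, or from $e_i^*-e_j^*$, by at most $4D\eta R^r+\epsilon\le5D\eta R^r$. Using (1) and $\beta_1,\beta_2\ge1/2$, we can write (10) on $J$ as

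$$\dot e=-\lambda F_{\beta_1}(t,e^*)-\kappa F_{\beta_2}(t,e^*)+v(t),\qquad\|v\|_\infty\le\big(2B+2N\sqrt{5D\eta}\,g\big)R^{r-1}.$$

Let $\xi$ be the functional of Lemma 3 at $e^*$. Since $\theta\le1$, we have $\lambda U(e^*)^{\beta_1}+\kappa U(e^*)^{\beta_2}\ge\theta gR^{r-1}$. As $|J|\ge T$, inequalities (7) and (11) yield

$$U(e^*)-U(e(t_*-h))\le\int_J\xi(\dot e)\,dt\le-hR^{r-1}\Big(\frac{c\theta g}2-2KB\Big)\le-2rhR^{r-1}.$$

The last step uses $g\ge\lambda_*$. On the other hand, (13) holds at time $t_*-h$, so

$$U(e(t_*-h))<\theta(R+h)^r\le\theta R^r+rh(R+h)^{r-1}\le U(e^*)+2rhR^{r-1}.$$

The last two displays contradict each other, which proves (13). ∎

## 5 Application to target state estimation

This section specializes Theorem 1, proves that its excitation condition is necessary, and discusses the choice of parameters.

### 5.1 Tracking without tuning

The *tuning-free observer* is (5)–(6) with $r=M+1$, $\lambda=0$ and $\kappa=1$. All of its parameters are determined by $M$.

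**Corollary 1.** *Under Assumptions 1–3, for any values of $N$, $\mu$, $T$, $L$, $\epsilon$ and $\tau$, and from any initial condition, the tuning-free observer satisfies*

$$\|\hat x_i^{(m)}(t)-p^{(m)}(t)\|\le B\Big[C\big(\epsilon^{1/(M+1)}+L+(T+\tau)^2+\lambda_*^2\big)\Big]^{M+1-m}$$

*for all $t\ge CE/\sigma$, $i\in\mathcal V$ and $m=0,\dots,M-1$.*

This is Theorem 1 with the stated parameters. The constants $C$ and $\lambda_*$ enter the bound but not the algorithm.

For the converse, call a network $(\Pi_i,a_{ij})$ *regular* if $[0,\infty)$ splits into half-open intervals of length at least some $h_0>0$ with two properties. On each interval, every $a_{ij}$ is constant and equal to $0$ or $1$. On each interval, every $\Pi_i$ is Lipschitz, with a constant common to all intervals.

A *distributed estimator* is any deterministic causal algorithm in which agent $i$ reads $y_i$. The agents may know the whole network in advance and may send arbitrary noiseless messages over active links. We use only one property of such algorithms. If no link enters $S$ during an interval, then the estimates in $S$ on that interval are determined by all earlier measurements and by the measurements of $S$ during the interval.

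**Theorem 2.** *Consider a regular network, with $L>0$, $\epsilon>0$ and $\tau=0$. Suppose that some distributed estimator keeps all position errors bounded, for each target and noise allowed by Assumptions 1 and 2. Then Assumption 3 holds for some $T$ and $\mu$. Consequently, the tuning-free observer has globally ultimately bounded errors on this network.*

**PROOF.** Suppose that Assumption 3 fails for all $T$ and $\mu$. Then, for any $t_0,H,\vartheta>0$, there are a nonempty set $S$, a unit vector $u$ and an interval $J'\subset[t_0,\infty)$ of length $H$ such that

$$\int_{J'}u^\top\Gamma_S(t)u\,dt<\vartheta.\tag{15}$$

Otherwise (4) would hold with $T=2(t_0+H)$ and $\mu=\min\{1,\vartheta/(2H)\}$. Indeed, an interval $J$ of length at least $T$ contains at least $|J|/(2H)$ non-overlapping intervals of length $H$ lying after $t_0$.

Fix an integer $n\ge1$, take $H=n+2h_0$, and obtain $J$ by removing a length $h_0$ from each end of $J'$. Each $t\in J$ lies in a subinterval of $J'$ of length $h_0$ on which no switching occurs. If a link enters $S$ at time $t$, the integral in (15) is at least $h_0$. If $\|\Pi_i(t)u\|>\epsilon/(Ln^M)$ for some $i\in S$, the Lipschitz property bounds the integral below by a positive number independent of $\vartheta$. A small enough $\vartheta$ excludes both possibilities.

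We can thus choose successive disjoint intervals $J_n=[t_n,t_n+n]$, sets $S_n$ and unit vectors $u_n$ such that no link enters $S_n$ during $J_n$, and

$$\|\Pi_i(t)u_n\|\le\frac{\epsilon}{Ln^M}\qquad\text{for }i\in S_n,\ t\in J_n.$$

Let $\chi(s):=c_Ms^M(1-s)^M$ on $[0,1]$ and $\chi:=0$ elsewhere, with $c_M>0$ chosen so that $|\chi^{(M)}|\le1$. Then $|\chi|\le1$ as well. For any signs $s_n=\pm1$, the target

$$p(t)=\sum_{n\ge1}s_nLn^M\chi\Big(\frac{t-t_n}n\Big)u_n$$

satisfies Assumption 1. Take $\nu_{ii}=-\Pi_ip$ for $i\in S_n$ and $t\in J_n$, and zero noise otherwise. This noise is bounded by $\epsilon$, and it makes $y_i=0$ on $J_n$ for all $i\in S_n$.

The estimate of an agent of $S_n$ at the midpoint of $J_n$ therefore depends only on $s_1,\dots,s_{n-1}$. Choose the signs successively so that its error is at least $Ln^M\chi(1/2)$. The errors are then unbounded, which is a contradiction. The last assertion follows from Corollary 1. ∎

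**Remark 2.** Like the projection model (3), Theorem 2 treats a bearing as an unoriented line. The orientation can carry further information, for example when the target lies between two agents.

### 5.2 Exact tracking and robustness to measurement loss

Running the observer *with length unit $\ell$* means dividing all states and data by $\ell$ before applying (5). Taking $\ell=L$ in Theorem 1 gives the next result.

**Corollary 2.** *Let Assumptions 1–3 hold with a known $L>0$. Run the observer with length unit $L$, $r=M$, $\kappa=0$ and $\lambda\ge\lambda_*$. After a finite time,*

$$\|\hat x_i^{(m)}-p^{(m)}\|\le BL\Big[C\big((\epsilon/L)^{1/M}+\lambda(T+\tau)\big)\Big]^{M-m}.\tag{16}$$

*If $\epsilon=T=\tau=0$, every agent recovers $p,\dots,p^{(M-1)}$ exactly in finite time.*

Under spatial excitation, unknown manoeuvres thus leave no residual error, even if the bearings and the directed links switch arbitrarily fast subject to (4) with $T=0$. If losses of measurements or links lengthen the window to $T>0$ at the same level $\mu$, the same gains give a position error of order $LT^M$.

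### 5.3 Practical example ($M=2$)

For a target with bounded acceleration, and without noise or delay, the tuning-free observer reads

$$\begin{aligned}\dot{\hat p}_i&=\hat v_i+\phi_{5/6}\big(\Pi_i(q_i-\hat p_i)\big)+\sum_ja_{ij}\,\phi_{5/6}(\hat p_j-\hat p_i),\\ \dot z_i&=\hat v_i+\operatorname{sig}^{2/3}(\hat p_i-z_i),\\ \dot{\hat v}_i&=\operatorname{sig}^{1/3}(\hat p_i-z_i).\end{aligned}$$

All gains equal one. To check that they are admissible, let $Q:=\frac34|\zeta_0|^{4/3}+\frac12\zeta_1^2$ and $V:=Q^{5/4}-\frac12\zeta_0\zeta_1$. The function $V$ is homogeneous, and it is positive definite because $|\zeta_0\zeta_1|\le1.8\,Q^{5/4}$. Along (2) with $e=u=0$ we have $\dot Q=-|\zeta_0|$. Since $\frac54Q^{1/4}\ge|\zeta_0|^{1/3}$,

$$\dot V\le-\tfrac12|\zeta_0|^{4/3}-\tfrac12\zeta_1^2+\tfrac12|\zeta_1||\zeta_0|^{2/3}\le-\tfrac14\big(|\zeta_0|^{4/3}+\zeta_1^2\big).$$

These three equations therefore keep the errors bounded for every target of bounded acceleration, on every cut-excited network of any size.

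### 5.4 Parameter and gain selection

The constant $c$ of Appendix B covers all directed graphs and is doubly exponentially small in $N$. Undirected graphs admit much better constants. Let $\mathcal L(t)$ be the Laplacian and $\Phi:=\operatorname{diag}(\Pi_1,\dots,\Pi_N)+\mathcal L\otimes I$. Suppose that the average of $\Phi$ over each interval in Assumption 3 is at least $\varphi I$, with $0<\varphi\le1$. For $\|e\|=1$,

$$e^\top F_\beta(t,e)=\sum_i\|\Pi_ie_i\|^{1+\beta}+\sum_{i<j}a_{ij}\|e_i-e_j\|^{1+\beta}\ge\tfrac12e^\top\Phi e.$$

Hence (7) holds for the Euclidean norm, with $K=\sqrt N$ and $c=\varphi/2$. In this case $\lambda_*=O(\sqrt N/\varphi)$, and $C$ is polynomially bounded in $N$ and $1/\varphi$.

If the agents share a clock, a fixed schedule gives convergence without any knowledge of the network. Divide time into consecutive stages, the $n$-th of length $n!$.

**Corollary 3.** *Let Assumptions 1–3 hold.*

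*(i) Let $L=\epsilon=0$, and run the tuning-free observer with length unit $2^{-n}$ in stage $n$. Then all errors tend to zero.*

*(ii) Let $L\le1$, and use $r=M$, $\kappa=0$ and $\lambda=n$ in stage $n$. For all large $n$, the error in $p^{(m)}$ during stage $n$ is at most $B\big[2BC^2(\epsilon^{1/M}+n(T+\tau))\big]^{M-m}$. In particular, the estimates are exact in finite time if $\epsilon=T=\tau=0$.*

**PROOF.** Let $E_n$ and $\rho_n$ be the values of $E$ and $\rho$ for stage $n$, in the unit of that stage. When $n\ge\lambda_*$ and $n!\ge\tau$, Theorem 1 gives

$$E_{n+1}\le2B\max\{CE_n-\sigma(n!-\tau),\ C\rho_n\}.$$

Since $\rho_n=O(n)$, the sequence $E_n$ grows at most geometrically. The first entry of the maximum is therefore eventually negative, so $E_n\le2BC\rho_{n-1}\le2BC\rho_n$ for large $n$. By (9), the error during stage $n$ is then at most $B(2BC^2\rho_n)^{r-m}$ units. This is (ii). In case (i), $\rho_n$ is constant and the unit tends to zero. ∎

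## 6 Comparison with other estimators

Both comparisons use the following *rotating network*. The graph is fixed, undirected and connected, with unit weights, and all agents measure the bearing

$$b_\omega(t):=(\cos\omega t,\ \sin\omega t,\ 0,\dots,0)^\top.$$

The average of $I-b_\omega b_\omega^\top$ over an interval of length $h$ is at least $\big(\frac12-\frac1{2\omega h}\big)I$. This network is therefore regular and satisfies Assumption 3 with $T=2/\omega$ and $\mu=1/4$.

### 6.1 Linear fixed-gain observers

Let $\hat p_i$ be the output of a linear filter driven by $\delta_{ii}+\alpha\sum_ja_{ij}\delta_{ij}$. The filter has a real, rational, strictly proper transfer function $G$, common to all agents and coordinates. The observer of Jacinto et al. (2026) is the case $G(s)=\sum_{m=1}^Mk_ms^{-m}$.

**Proposition 1.** *Let $M\ge2$, $L>0$ and $\epsilon=\tau=0$. For every $G$ and $\alpha$, and every sufficiently small $\omega>0$, some target satisfying Assumption 1 and some initial state give an unbounded position error on the rotating network. If $G$ has a pole of order at least two at the origin, the target can be taken static and the error grows exponentially.*

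**PROOF.** Suppose first that $G$ has at most a simple pole at the origin. Take the zero initial state and $p(t)=\frac12Lt^2u$, with $\|u\|=1$. If the errors were bounded, the filter inputs would be bounded. The Laplace transform of $\hat p_i$ would then be $O(s^{-2})$ as $s\downarrow0$. It would also equal $Lu/s^3+O(s^{-1})$, which is impossible.

Now let $G(s)\sim g_0s^{-q}$ near the origin, with $q\ge2$. Choose an angle $\gamma\in(0,\pi/2)$ with $g_0\cos q\gamma<0$. For small $\omega$, the line $\operatorname{Im}s=\omega$ contains no eigenvalue of the filter, and $\operatorname{Re}G<-1$ at the point $\omega(\cot\gamma+\mathrm i)$. Since $G$ vanishes at infinity, this line contains a point $s$ with $\operatorname{Re}s>0$ and $\operatorname{Re}G(s)=-1$.

Place the target at the origin and identify the plane of rotation with $\mathbb C$. Every $\Pi_i(t)$ acts on this plane by $z\mapsto\mathrm i\,e^{\mathrm i\omega t}\operatorname{Im}(e^{-\mathrm i\omega t}z)$. From a suitable initial state, the filter maps the input $-\mathrm ie^{st}$ to the output $-\mathrm iG(s)e^{st}$. Give every agent this trajectory. The consensus terms vanish, and

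$$\delta_{ii}=-\Pi_i\hat p_i=\mathrm i\operatorname{Re}G(s)\,e^{st}=-\mathrm ie^{st}.$$

The trajectory thus solves the closed loop, and it grows exponentially. ∎

### 6.2 Centralized estimators

**Proposition 2.** *Fix $N\ge1$, $\mu\in(0,1/4]$, $L>0$, $\epsilon,T,\tau\ge0$ and $0\le m<M$. Consider any deterministic causal estimator of $p^{(m)}$ with access to all measurements. There is a scenario satisfying Assumptions 1–3 in which the upper limit of its error is at least*

$$\max\Big\{L^{m/M}\epsilon^{1-m/M},\ \ L(T/2)^{M-m},\ \ L\tau^{M-m}\max_s|\chi^{(m)}(s)|\Big\},$$

*where $\chi$ is defined in the proof of Theorem 2.*

**PROOF.** It suffices to attain each nonzero term separately.

The first term follows from the classical argument for differentiators. Let $\Omega:=(L/\epsilon)^{1/M}$. On any network, the targets $p=\pm\epsilon b_\Omega$ with noise $\nu_{ii}=-p$ and no delay both give zero measurements. Their $m$-th derivatives are $2\epsilon\Omega^m$ apart at all times.

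For the second term, take the rotating network with $\omega=2/T$ and no noise or delay. The targets $\pm L\omega^{-M}b_\omega$ both give zero measurements. Their $m$-th derivatives are $2L\omega^{m-M}$ apart at all times.

For the third term, delay all measurements by $\tau$ and let $p(t)=\sum_{n\ge1}s_nL\tau^M\chi(t/\tau-n)u$, with $\|u\|=1$ and $s_n=\pm1$. The data received up to the end of the $n$-th bump do not depend on $s_n,s_{n+1},\dots$. Choosing the signs successively forces the stated error during every bump. ∎

For fixed $M$, $N$, $\mu$ and $\lambda$, this lower bound matches (16) up to a factor independent of $L$, $\epsilon$, $T$ and $\tau$.

## 7 Conclusion

For every order $M\ge2$, one time-invariant observer that broadcasts only position estimates tracks a manoeuvring target with bounded error on every cut-excited network. Among regular networks, these are the only ones on which any distributed estimator can do so from noisy lines of sight. With a known input bound and a sufficiently large gain, the same structure has the optimal order of accuracy in noise, excitation window and delay.

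The time-invariant tuning-free observer guarantees ultimate boundedness only, and the convergence results proved here need either the threshold $\lambda_*$ or a common clock. Whether both can be dispensed with remains open. The best dependence of the constants on $N$ and $\mu$ is also unknown.

## Appendix A. Proof of Lemma 2

Let $q$ be the degree of $V$ and set $W:=V^{1/q}$. This function is continuous, positive definite and homogeneous of degree one, so the set $\{W=1\}$ is compact. Assertion (i) holds on this set for large $B$, and hence everywhere by dilation.

The largest value of $\dot W$ allowed by (2) is upper semicontinuous in $(\zeta,e,u)$ for $\zeta\neq0$. By Lemma 1, it is negative on the compact set where $W=1$, $e=0$ and $u$ is as in that lemma. It is therefore at most $-2\sigma$ on a neighbourhood of this set, for some $\sigma\in(0,1]$. This gives (ii) on $\{W=1\}$ for small $\theta$.

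The map $(\zeta_m,e,u)\mapsto(s^{r-m}\zeta_m,s^re,s^{r-M}u)$ multiplies $\dot\zeta_m$ by $s^{r-m-1}$ and $\partial W/\partial\zeta_m$ by $s^{1-r+m}$. It leaves $\dot W$ and the hypotheses of (ii) unchanged, so (ii) holds for all $W>0$. ∎

## Appendix B. Proof of Lemma 3

Set $\gamma_{N+1}:=1$, $\gamma_k:=\big(\mu\gamma_{k+1}/(24N^2)\big)^4$ for $k=N,\dots,2$, and $\gamma_1:=0$. For $1\le k\le N$,

$$\gamma_k\le\frac{\gamma_{k+1}}4\le\frac14,\qquad3N^2\gamma_k^{1/4}\le\frac{\mu\gamma_{k+1}}8.\tag{17}$$

Define

$$U(e):=\max_{\emptyset\ne S\subseteq\mathcal V}\frac{\big\|\sum_{i\in S}e_i\big\|}{|S|-\gamma_{|S|}}.$$

This is a maximum of seminorms that includes every $\|e_i\|$. It is thus a norm, and $\|e\|_\infty\le U(e)\le2\|e\|_\infty$, so we take $K=2$.

By homogeneity, assume that $U(e)=1$. Let $S$ attain the maximum, let $k:=|S|$, and let $u$ be the unit vector along $\sum_{i\in S}e_i$. The functional

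$$\xi(v):=\frac1{k-\gamma_k}\sum_{i\in S}u^\top v_i$$

satisfies $\xi(e)=1$ and $\xi\le U$.

We first show that $S$ is a tight cluster, separated from the other agents. Put $x_i:=u^\top e_i$. Since $\|e_i\|\le1$ and $\sum_{i\in S}(1-x_i)=\gamma_k$,

$$0\le1-x_i\le\gamma_k,\qquad\|e_i-u\|^2\le2(1-x_i)\le2\gamma_k\qquad(i\in S).\tag{18}$$

For $j\notin S$, testing $U$ on $S\cup\{j\}$ gives $k-\gamma_k+x_j\le k+1-\gamma_{k+1}$. Together with (17) and (18), this yields

$$x_i-x_j\ge\gamma_{k+1}-2\gamma_k\ge\frac{\gamma_{k+1}}2\qquad(i\in S,\ j\notin S).\tag{19}$$

The sum $\sum_{i\in S}u^\top F_{\beta,i}$ has three kinds of terms.

*Measurements.* By (1), (18) and $1/2\le\beta\le1$,

$$u^\top\phi_\beta(\Pi_ie_i)\ge\|\Pi_iu\|^{1+\beta}-2(2\gamma_k)^{\beta/2}\ge u^\top\Pi_iu-3\gamma_k^{1/4}.$$

*Links entering $S$.* By (19) and $\|e_i-e_j\|\le2$,

$$u^\top\phi_\beta(e_i-e_j)=\|e_i-e_j\|^{\beta-1}(x_i-x_j)\ge\frac{\gamma_{k+1}}4.$$

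*Links inside $S$.* By (18) and $|x_i-x_j|\le\|e_i-e_j\|$,

$$|u^\top\phi_\beta(e_i-e_j)|\le|x_i-x_j|^\beta\le\gamma_k^{1/4}.$$

Adding these bounds, with $a_{ij}\le1$ and $3k+k(k-1)\le3N^2$, gives

$$\sum_{i\in S}u^\top F_{\beta,i}(t,e)\ge\frac{\gamma_{k+1}}4\,u^\top\Gamma_S(t)u-3N^2\gamma_k^{1/4}.$$

By (4) and (17), the average of the right side over $J$ is at least $\mu\gamma_{k+1}/8\ge\mu\gamma_2/8$. Hence (7) holds with $c=\mu\gamma_2/(8N)$. ∎
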